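# A Sharp Bias Floor for Adaptive Penalization and Bootstrap Smoothing in Two-Sample Mendelian Randomization with Many Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive lasso for two-sample Mendelian randomization (MR) has the oracle property when the number $J$ of instruments is fixed, most are valid, and pleiotropic effects are far larger than their standard errors. We determine how much bias such methods must retain when $J$ grows and pleiotropic effects may be comparable to their standard errors. The instruments are strong and independent, with Gaussian errors of order $n^{-1/2}$. A fraction at most $\varepsilon<1/2$ of them is invalid, each by at least $\mu\ge0$ standard errors. We study a class of estimators built from up to $\log J$ penalization, reweighting and refitting steps, averaged over polynomially many resamples of the instruments. It contains MR-Lasso, MR-ALasso and MR-ALasso-B.

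We find an explicit constant $m^*>0$, depending on $\varepsilon$, $\mu$ and the distribution of instrument strengths, with the following property. For each $m<m^*$, one configuration of pleiotropic effects makes every estimator in the class overshoot by at least $m/\sqrt n$, with probability tending to one. This holds even if the tuning is chosen with knowledge of the causal effect. The constant is sharp for all but countably many $\varepsilon$: a member of the class that is given $\varepsilon$, $\mu$ and bounds on the model comes arbitrarily close to it. The floor is a property of the methods, since weights that change sign remove it.

## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating genetic variants as instrumental variables. In the two-sample design, each variant contributes an estimated association with the exposure and an independent estimated association with the outcome. Their ratio estimates the causal effect, and inverse variance weighting (IVW) pools the ratios (Burgess et al., 2013). Variants with a direct, or pleiotropic, effect on the outcome are invalid and bias the pooled estimate.

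Many robust methods respond by giving less influence to variants with large residuals. Examples are the median and mode estimators (Bowden et al., 2016; Hartwig et al., 2017) and the lasso with one direct effect per variant (Kang et al., 2016; Rees et al., 2019). Windmeijer et al. (2019) combined a median pilot with the adaptive lasso of Zou (2006). Qasim, Wang and Bhatt (2026) developed this approach for summary data as MR-ALasso. They proved selection consistency and an oracle property for a fixed number of variants and fixed direct effects. Following Efron (2014), they also proposed MR-ALasso-B, which averages refitted estimates over resamples of the variants.

In their simulations with directional pleiotropy, adaptive weights remove much of the bias of MR-Lasso, but some remains. One may hope to remove the rest by better tuning, another penalty, further iteration or more smoothing. The difficult variants are those whose direct effects are of the order of their standard errors. For a fixed number of instruments, such variants are known to invalidate oracle intervals, both after selection (Guo, 2023) and for the smoothed mode (Burman et al., 2026). These results do not say how small the bias can be made.

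Another line of work treats the problem as robust estimation of a location. Penalizing one shift per observation produces an M-estimator (She and Owen, 2011). Under arbitrary contamination the median has minimax bias (Huber, 1964), and Yohai and Zamar (1993) obtained a minimax-bias theorem for a broad class of regression estimators defined through residuals. Klooster and Nielsen (2025) study inconsistency of M-estimators under asymmetric contamination.

Lower bounds for arbitrary contamination do not transfer to MR, because an invalid variant is still measured with Gaussian error. With equal variances and a fixed invalid fraction below one half, Kotekal and Gao (2024) showed that the minimax error is of order $(\log J)^{-1/2}$ single-observation standard errors. Their estimator builds on the Fourier approach of Jin and Cai (2007), and Wang et al. (2026) treat the corresponding confidence intervals. The bound of Collier and Dalalyan (2017) for iterated soft thresholding does not vanish in this regime. Kotekal and Gao remark that penalized estimators seem to make no use of the Gaussian structure of the outliers. We know of no earlier theorem that establishes this for adaptive, iterated or resampled procedures, or that identifies their best possible bias.

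This paper gives such a theorem for a growing number of strong, independent instruments. We define a class of residual-monotone estimators, which allows up to $\log J$ steps and polynomially many resamples. We prove a lower bound on the bias that holds simultaneously for all its members, under any limiting distribution of instrument strengths. We then construct members that approach the bound, outside a countable set of invalid fractions. For equal strengths and unrestricted direct effects there are no exceptions, and the answer, in standard errors of a single ratio, is the root $m\in(0,1)$ of
$$
m\,e^{-m^2/2}=\frac{\varepsilon}{1-\varepsilon}\,e^{-1/2}.
$$

Section 2 describes the model and the class of estimators. Section 3 states the results, Section 4 evaluates the floor, and Section 5 discusses its scope. All proofs are in the Supplementary Materials.

## 2 Two-Sample Mendelian Randomization Framework

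### 2.1 Summary-level data model

Let $\theta$ be the causal effect, $\beta_{Xj}$ the association of variant $j$ with the exposure, and $\alpha_j$ its direct effect on the outcome.

**Assumption 1.** For $j=1,\dots,J$ we observe mutually independent variables
$$
\hat\beta_{Xj}\sim N(\beta_{Xj},\sigma_{Xj}^2),\qquad 
\hat\beta_{Yj}\sim N(\theta\beta_{Xj}+\alpha_j,\sigma_{Yj}^2),
$$
with known $\sigma_{Xj}=u_j/\sqrt n$ and $\sigma_{Yj}=v_j/\sqrt n$. Limits are taken as $J\to\infty$, with $\theta$ fixed and $n\ge(\log J)^{10}$. For a constant $C_0$, we have $|\theta|\le C_0$ and $|\beta_{Xj}|,u_j,v_j\in[1/C_0,C_0]$. The empirical distribution of the strengths
$$
b_j=|\beta_{Xj}|\big/(v_j^2+\theta^2u_j^2)^{1/2}
$$
converges weakly to a distribution $G$.

The strengths lie in an interval $[b_-,b_+]\subset(0,\infty)$ determined by $C_0$. For a valid variant, the ratio $\hat\theta_j=\hat\beta_{Yj}/\hat\beta_{Xj}$ has asymptotic standard error $1/(b_j\sqrt n)$.

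**Assumption 2.** Let $\mathcal A=\{j:\alpha_j\ne0\}$. For fixed $\varepsilon\in(0,1/2)$ and $\mu\ge0$,

(i) $|\mathcal A|\le\varepsilon J$;

(ii) $|\alpha_j|\ge\mu\,(\sigma_{Yj}^2+\theta^2\sigma_{Xj}^2)^{1/2}$ for all $j\in\mathcal A$.

We write $\mathcal P_J(\varepsilon,\mu)$ for the set of such vectors $\boldsymbol\alpha$. These are quantitative versions of the majority and minimum-signal conditions of Qasim et al. (2026), whose setting corresponds to fixed $J$ and $\mu\to\infty$.

### 2.2 Residual-monotone estimators

MR-ALasso starts from the median $\tilde\theta$ of the ratios and minimizes
$$
\frac12\sum_j\frac{(\hat\beta_{Yj}-\theta\hat\beta_{Xj}-\alpha_j)^2}{\sigma_{Yj}^2}
+\lambda\sum_j\frac{|\alpha_j|}{|\hat\beta_{Yj}-\tilde\theta\hat\beta_{Xj}|^{\nu}}. \tag{1}
$$
It then applies IVW to the variants with $\hat\alpha_j=0$. MR-Lasso is the case $\nu=0$. MR-ALasso-B repeats the three steps on resamples of the variants, discards resamples with fewer than two variants selected as valid, and averages the rest. We now embed these procedures in a larger class.

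Define the residuals and the design information of variant $j$ by
$$
e_j(t)=\sqrt n\,|\hat\theta_j-t|,\qquad z_j=(\log|\hat\beta_{Xj}|,\log u_j,\log v_j).
$$
Distances between vectors $z$ are measured in the maximum norm. Fix a constant $L\ge4$. A *sample* is a vector of counts $(W_1,\dots,W_J)$, equal either to $(1,\dots,1)$ or to a $\mathrm{Multinomial}(J;1/J,\dots,1/J)$ draw independent of the data. A *run* on a sample is a list of $K\le\log J$ points $t_1,\dots,t_K$ in $[\min_j\hat\theta_j,\max_j\hat\theta_j]$. Each $t_{k+1}$, $k\ge0$, is produced by one of three operations.

**(a) A convex step.** The point $t_{k+1}$ minimizes
$$
\sum_jW_j\int_0^{e_j(t)}F\{z_j;e,e_j(t_1),\dots,e_j(t_k)\}\,de
$$
over $t$. The function $F$ is finite and nonnegative, and for every $d\ge0$ it satisfies
$$
F(z';e_0',\dots,e_k')\ge e^{-Ld}F(z;e_0,\dots,e_k) \tag{2}
$$
whenever $\|z-z'\|\le d$, $e_0'\ge e^{Ld}e_0$, and $e_i'\le e^{-Ld}e_i$ for $1\le i\le k$. At least one variant with $W_j>0$ must be retained, meaning that its integrand is positive for all $e>0$.

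**(b) A nonconvex step.** The point $t_{k+1}$ is a global minimizer of
$$
\sum_jW_j\,g_1(z_j)\,\rho\{g_2(z_j)e_j(t)\}.
$$
Here $\log g_1$ and $\log g_2$ are $L$-Lipschitz and have absolute value at most $L$ at the origin. The loss $\rho$ is continuous and nondecreasing, with $\rho(0)=0$, $\rho(x)\le L(1+x^2)$ and $\rho(L)-\rho(1/L)\ge1/L$.

**(c) An averaging step.** The point $t_{k+1}$ is a convex combination of $t_1,\dots,t_k$, where $k\ge1$.

With $d=0$, condition (2) says that the loss is convex and that a larger residual in an earlier fit cannot increase a variant's influence. With $d>0$, it says that variants of similar strength and precision are treated similarly.

**Definition 1.** An estimate is *residual-monotone with constant $L$* if it is a convex combination of points from runs on the original sample and on at most $J^L$ resamples. The operations, the functions $F,\rho,g_1,g_2$ and all averaging weights may depend in any way on the data, the resamples and the true parameters.

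The last sentence covers every tuning rule, including heterogeneity stopping rules and cross-validation.

**Proposition 2.1.** *For large $J$, the following estimates are residual-monotone whenever they are defined.*

*(i) With $L=4$: IVW, the median, and MR-Lasso and MR-ALasso before or after refitting, for all $\lambda>0$ and $\nu\ge0$. The same holds for MR-ALasso-B with at most $J^L$ resamples, for any $L\ge4$ and any tuning within each resample.*

*(ii) With $L$ depending only on a constant $\tau_0>0$: the Gaussian-kernel mode of the ratios with bandwidth at least $\tau_0/\sqrt n$, and global minimizers of the least-squares term in (1) plus a best-subset, SCAD or MCP penalty on $\alpha_j/\sigma_{Yj}$ with threshold at least $\tau_0$.*

See Section A.1 for the proof.

## 3 The Bias Floor

Let $H(x)=xe^{-x^2/2}$. For $x\ge0$ put
$$
D_\mu(x)=\max\{1,\,x,\,\mu-x\},\qquad 
q_\mu(x)=\frac{H(x)}{H(x)+H\{D_\mu(x)\}},
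$$
and define
$$
Q(m)=\int q_\mu(bm)\,dG(b),\qquad m^*(\varepsilon)=\sup\{m\ge0:Q(m)<\varepsilon\}. \tag{3}
$$
The function $Q$ is continuous, vanishes at zero, and equals $1/2$ for large $m$. Hence $0<m^*(\varepsilon)<\infty$. One can read $q_\mu(bm)$ as the fraction of variants of strength $b$ that must be invalid to hold an estimate at bias $m/\sqrt n$.

### 3.1 A lower bound for every choice of tuning

**Theorem 3.1.** *Let Assumption 1 hold, and fix $\varepsilon\in(0,1/2)$, $\mu\ge0$ and $0<m<m^*(\varepsilon)$. There is a deterministic sequence $\boldsymbol\alpha\in\mathcal P_J(\varepsilon,\mu)$ with the following property. For each fixed $L$, on events of probability tending to one,*
$$
\sqrt n\,(\hat\theta-\theta)\ge m
$$
*holds simultaneously for all residual-monotone estimates $\hat\theta$ with constant $L$.*

See Section B.1 for the proof. The invalid variants are placed so that, at every strength, the density of the ratios to the right of a certain biased value exceeds its mirror image on the left. If all previous estimates lie to the right of that value, adaptive weights favor the right side still more. The next estimate therefore stays on the right. The comparison is in the spirit of the method of moving planes (Gidas et al., 1979). The main work is to carry it out for the observed points and their resamples, because an arbitrary penalty can concentrate on a handful of variants.

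**Corollary 3.1.** *Under the assumptions and the sequence $\boldsymbol\alpha$ of Theorem 3.1, the oracle IVW estimator based on the valid variants has error $O_p\{(nJ)^{-1/2}+n^{-1}\}$. No residual-monotone estimator with fixed $L$ attains this order. For any such estimator and any random half-length $R$,*
$$
P\{\theta\in[\hat\theta-R,\hat\theta+R]\}\le P(R\ge m/\sqrt n)+o(1).
$$
*In particular, a Wald interval with standard error $o_p(n^{-1/2})$ has coverage tending to zero.*

See Section B.2 for the proof. The usual fixed-effect standard error after selection is $o_p(n^{-1/2})$ whenever the number of retained variants diverges. A bootstrap-smoothed interval can cover only by being as wide, up to a constant, as an interval based on one variant. For $n\ge J$, that is at least of order $\sqrt J$ times the oracle width.

### 3.2 Attaining the floor

We use Gaussian reweighting with a separate bandwidth for each variant, and reduce the bandwidths gradually. The update is a damped mean-shift step (Fukunaga and Hostetler, 1975), and the gradual reduction is a form of graduated nonconvexity (Blake and Zisserman, 1987). The particular bandwidths and weights are chosen to match (3).

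For a small $\zeta>0$, a strength $b$ and a level $M>0$, set $x=bM$ and
$$
S=1+\zeta+(x-1)_+\min\Big\{1,\Big(1+\frac{x-\mu/2}{\zeta}\Big)_+\Big\},\qquad \tau^2=S^2-1,
$$
$$
\psi_{b,M}(r)=\frac{S^2\tau^{-3}\,br\,\exp\{-b^2r^2/(2\tau^2)\}}{H(x/S)+H(\max\{1,(\mu-x)/S\})}. \tag{4}
$$

**Algorithm 1.** The inputs are the summary data, $\varepsilon$, $\mu$, and positive constants $\gamma,\zeta,\kappa,M_0$.

1. Set $t=\tilde\theta$ and $M=M_0$. Let $\hat b_j$ be $|\hat\beta_{Xj}|/(v_j^2+\tilde\theta^2u_j^2)^{1/2}$, truncated to $[b_-,b_+]$.
2. While $J^{-1}\sum_jq_\mu(\hat b_jM)\ge\varepsilon+3\gamma$, update
$$
t\leftarrow t+\frac{\kappa}{J\sqrt n}\sum_j\psi_{\hat b_j,M}\{\sqrt n(\hat\theta_j-t)\},\qquad M\leftarrow M-\kappa\gamma .
$$
3. Return $t$.

**Theorem 3.2.** *Let Assumption 1 hold, and fix $0<\varepsilon<\varepsilon'<1/2$ and $\mu\ge0$. There are constants $\gamma,\zeta,\kappa,M_0,L$, depending only on $(\varepsilon,\varepsilon',\mu,C_0)$, such that the output $\hat\theta$ of Algorithm 1 is residual-monotone with constant $L$ for large $J$, and*
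$$
\sup_{\boldsymbol\alpha\in\mathcal P_J(\varepsilon,\mu)}P\{\sqrt n\,|\hat\theta-\theta|>m^*(\varepsilon')\}\to0 .
$$

See Section B.3 for the proof. To combine the two theorems, define the maximal bias of a sequence of estimators as
$$
\mathcal B(\hat\theta)=\inf\Big\{m:\ \sup_{\boldsymbol\alpha\in\mathcal P_J(\varepsilon,\mu)}P(\sqrt n\,|\hat\theta-\theta|>m)\to0\Big\}.
$$

**Corollary 3.2.** *Let Assumption 1 hold. If $m^*$ is continuous at $\varepsilon$, then the infimum of $\mathcal B(\hat\theta)$ over all fixed $L$ and all residual-monotone estimators equals $m^*(\varepsilon)$. Continuity holds at all but countably many $\varepsilon\in(0,1/2)$. It holds at every such $\varepsilon$ if $\mu\le2$ or if $G$ is a point mass.*

See Section B.4 for the proof.

### 3.3 Weights that change sign

The next result shows that the data carry enough information to go below the floor. The use of oscillating scores is due to Jin and Cai (2007) and Kotekal and Gao (2024). We only adapt it to unequal strengths and estimated exposure associations.

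**Proposition 3.1.** *Let Assumption 1 hold, and fix $\varepsilon\in(0,1/2)$ and $m>0$. There is an estimator, depending only on the data and $(\varepsilon,m,C_0)$, such that*
$$
\sup_{\boldsymbol\alpha\in\mathcal P_J(\varepsilon,0)}P(\sqrt n\,|\hat\theta-\theta|>m)\to0 .
$$
*It uses a bounded number of the updates in Algorithm 1, with (4) replaced by a damped sine function.*

See Section B.5 for the proof.

## 4 Numerical Illustration

Table 1 solves (3) for equal strengths, at the three invalid fractions used by Qasim et al. (2026). The last row is the maximal bias $\Phi^{-1}\{1/(2-2\varepsilon)\}$ of the median pilot (Huber, 1964). The entries are limiting values and do not come from simulation.

**Table 1.** Maximal bias, in standard errors of a single ratio estimate.

| | $\varepsilon=0.15$ | $\varepsilon=0.30$ | $\varepsilon=0.45$ |
|---|---|---|---|
| Floor, $\mu\le1$ | 0.11 | 0.27 | 0.59 |
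| Floor, $\mu=2$ | 0.05 | 0.14 | 0.39 |
| Median | 0.22 | 0.57 | 1.34 |

At these fractions, and without a separation condition, penalization and reweighting can roughly halve the worst-case bias of the median and can do no more. For a sense of scale, the oracle standard error with 70 valid variants is $0.12$ in the same units.

Formula (3) also shows how unequal strengths matter. Since $q_\mu(x)\sim x/H(\max\{1,\mu\})$ as $x\to0$,
$$
m^*(\varepsilon)\sim\varepsilon\,\frac{H(\max\{1,\mu\})}{\int b\,dG(b)}\qquad(\varepsilon\to0).
$$
For $\mu\le2$, we have $q_\mu(x)<1/2$ exactly when $x<1$, so $m^*(\varepsilon)\to1/\min\operatorname{supp}G$ as $\varepsilon\to1/2$. In that case the floor is governed by the average strength when invalid variants are rare, and by the weakest variants when the majority is narrow.

## 5 Discussion

Adaptive weights, refitting and bootstrap smoothing all preserve one reflection inequality. With many instruments and a fixed invalid fraction, this inequality determines the smallest worst-case bias of the class in Definition 1, apart from the exceptional fractions in Corollary 3.2. The oracle property of MR-ALasso therefore cannot be extended to this regime by changing the tuning rule, the exponent $\nu$ or the variance estimator. Going below the floor requires leaving the class, for example by giving some variants negative weight.

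The results have several limitations. First, Theorem 3.1 is a worst-case asymptotic statement. It does not conflict with the fixed-$J$ theory, and its proof does not give useful constants for moderate $J$. Second, we have not shown that the class contains MR-Egger, mixture models, or likelihood methods that re-estimate the exposure associations. Third, the class limits the number of steps and resamples, and it excludes global nonconvex fits with vanishing thresholds. Fourth, Algorithm 1 and Proposition 3.1 need a bound on the invalid fraction, and we make no claim about their variance. Weak or correlated instruments remain to be studied.

# Supplementary Materials

## A Reformulating the procedures

### A.1 Proof of Proposition 2.1

Write $\beta=|\hat\beta_{Xj}|$ and $v=v_j$. The median is a convex step with $F=1$, and IVW is one with $F=\beta^2v^{-2}e_0$.

For fixed $\theta$, minimizing (1) over $\alpha_j$ soft-thresholds the residual $\hat\beta_{Yj}-\theta\hat\beta_{Xj}$. Let $\omega(x)=\lambda n^{(\nu-1)/2}x^{-\nu}$, with $\omega(0)=\infty$ if $\nu>0$. The profiled criterion is that of a convex step with input $t_1=\tilde\theta$ and
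$$
F=\beta\min\{\beta v^{-2}e_0,\ \omega(\beta e_1)\}.
$$
If $t_2$ is its minimizer, the refit is the convex step with
$$
F=\beta^2v^{-2}e_0\,\mathbf 1\{\beta v^{-2}e_2\le\omega(\beta e_1)\}.
$$
When $z$ moves by at most $d$, the quantities $\beta$, $\beta v^{-2}$ and $\beta^2v^{-2}$ change by factors in $[e^{-4d},e^{4d}]$. Under the conditions of (2) with $L\ge4$, therefore, $\beta v^{-2}e_0$ does not decrease, while $\beta e_1$ and $\beta v^{-2}e_2$ do not increase. Since $\omega$ is nonincreasing, (2) follows in each case. MR-ALasso-B averages runs of length three and gives weight zero to discarded resamples. This proves (i).

For a nondecreasing penalty $P$ with $P(0)=0$, profiling gives a nonconvex step with $g_1=1$, $g_2=\beta/v$ and $\rho(x)=\inf_a\{(x-a)^2/2+P(|a|)\}$. This loss is continuous and nondecreasing on $[0,\infty)$. It is at most $x^2/2$, with equality on $[0,\tau_0]$. For the mode with bandwidth $\tau/\sqrt n$, take $g_1=g_2=1$ and $\rho(x)=\tau^2(1-e^{-x^2/(2\tau^2)})$. Its derivative lies between $xe^{-x^2/(2\tau_0^2)}$ and $x$. In both cases the conditions of (b) hold for large $L$, and the minimizers lie in the range of the ratios. ∎

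### A.2 A centered scale

Put $\ell=\log J$, $h=\ell^{-2}$ and $\delta=\ell^{-4}$. From now on every estimate $t$ is replaced by $\sqrt n(t-\theta)$. The ratios become
$$
r_j=\sqrt n(\hat\theta_j-\theta)=\frac{\beta_{Xj}}{\hat\beta_{Xj}}\Big(a_j+\frac{\xi_j}{b_j}\Big),\qquad a_j=\frac{\sqrt n\,\alpha_j}{\beta_{Xj}}, \tag{A1}
$$
where the $\xi_j$ are independent standard normal variables. The residuals are $|r_j-t|$, and Assumption 2(ii) reads $b_j|a_j|\ge\mu$. Since $n\ge\ell^{10}$, Gaussian tail bounds show that the event
$$
\mathcal E=\big\{|\xi_j|\le2\sqrt\ell\ \text{ and }\ e^{-\delta/4}\le\hat\beta_{Xj}/\beta_{Xj}\le e^{\delta/4}\ \text{ for all }j\big\}
$$
has probability tending to one, uniformly in $\boldsymbol\alpha$. Below, $\varphi$ is the standard normal density, constants do not depend on $J$, and $J$ is taken sufficiently large.

## B Proofs

### B.1 Proof of Theorem 3.1

**A least favorable mixture.** Choose $m_1>m$ with $Q(m_1)<\varepsilon$. For $\zeta>0$ and $b\in[b_-,b_+]$, define
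$$
a(b)=m_1+\frac{D_\mu(bm_1)+\zeta}{b},\qquad 
p(b)=\frac{H(bm_1)}{H(bm_1)+H\{D_\mu(bm_1)+\zeta\}}+\zeta .
$$
Fix $\zeta$ so small that $\max_bp(b)<1$ and $\int p\,dG<\varepsilon$. Note that $b\,a(b)\ge\mu+\zeta$.

**Lemma B.1.** *There are $\eta,\kappa_0>0$ with $m_1-2\eta>m$ such that the following holds. For all $b\in[b_-,b_+]$ and $p\in[p(b),1]$, the density $f$ of $(1-p)N(0,b^{-2})+pN(a(b),b^{-2})$ satisfies*
$$
f(c+w)\ge\{1+\kappa_0\sinh(\kappa_0w)\}f(c-w)\qquad\text{for all } c\in[m_1-2\eta,m_1],\ w\ge0. \tag{A2}
$$

*Proof.* Put $x=bc$ and $y=b\{a(b)-c\}$. At $c=m_1$ we have $y>x>0$ and $p(b)H(y)>\{1-p(b)\}H(x)$. By continuity and compactness, there are small $\eta,\gamma_0>0$ such that
$$
y\ge x+\gamma_0,\qquad (1-p)H(x)\le(1-\gamma_0)\,pH(y)
$$
for all the stated $b,p,c$. With $s=bw$,
$$
f(c+w)-f(c-w)=2b\varphi(s)\Big\{pH(y)\frac{\sinh ys}{y}-(1-p)H(x)\frac{\sinh xs}{x}\Big\}.
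$$
The function $\sinh(xs)/x$ is nondecreasing in $x>0$, so this difference is at least $2b\varphi(s)\gamma_0\,p\,e^{-y^2/2}\sinh ys$. Also $f(c-w)\le b\varphi(s)e^{xs}$, and
$$
e^{-xs}\sinh ys\ge\sinh\{(y-x)s\}\ge\sinh(\gamma_0b_-w).
$$
Since $p\ge\zeta$ and $y$ is bounded, (A2) follows. ∎

**The direct effects.** Group the variants by dividing the range of $(\log|\beta_{Xj}|,\log u_j,\log v_j)$ into $O(\ell^{12})$ cubes of side $\delta/2$. Call a group *large* if it has at least $J\ell^{-20}$ members. The remaining groups contain $O(J\ell^{-8})$ variants in total. Give each of those variants $a_j=3\sqrt\ell/b_-$.

In a large group $\mathcal C$ with $N_{\mathcal C}$ members, let $b_{\mathcal C}$ be the strength of one member. Then $|\log(b_j/b_{\mathcal C})|\le\delta$ throughout the group. Give $\lceil p(b_{\mathcal C})N_{\mathcal C}\rceil$ members the value $a_j=a(b_{\mathcal C})$, and make the others valid.

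The invalid fraction tends to $\int p\,dG<\varepsilon$, and every invalid variant has $b_ja_j\ge\mu$. Thus $\boldsymbol\alpha\in\mathcal P_J(\varepsilon,\mu)$.

For $j$ in a large group, put $y_j=a_j+\xi_j/b_{\mathcal C}$. These variables are independent, and their average density $f_{\mathcal C}$ over the group satisfies (A2). On $\mathcal E$ we have four facts:

- All $r_j$, and hence all points of all runs, are at most $C_1\sqrt\ell$ in absolute value, for a constant $C_1$.
- In large groups, $|r_j-y_j|=O(\delta\sqrt\ell)=o(h)$ uniformly.
- Within a group, $\|z_j-z_{j'}\|\le\delta$.
- Variants outside the large groups have $r_j>m_1$.

**Reflection of the observed counts.** Take a large group $\mathcal C$, a grid point $c\in h\mathbb Z\cap[m_1-2\eta,m_1]$ and an integer $i\ge1$. Define the mirrored bins
$$
I^-=[c-(i+1)h,\ c-ih),\qquad I^+=[c+ih,\ c+(i+1)h),
$$
and the counts $N^\pm=\sum_{j\in\mathcal C}W_j\mathbf 1\{y_j\in I^\pm\}$.

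**Lemma B.2.** *With probability tending to one,*
$$
N^+\ge(1+\kappa_0^2h/2)\,N^- \tag{A3}
$$
*for all $(\mathcal C,c,i)$, in the original sample and in each of $J^L$ resamples.*

*Proof.* On $\mathcal E$, the bin $I^-$ is empty unless $ih=O(\sqrt\ell)$. This leaves $O(\ell^{17})$ triples. Let $E^\pm=N_{\mathcal C}\int_{I^\pm}f_{\mathcal C}$ be the expected counts. By (A2),
$$
E^+\ge\{1+\kappa_0\sinh(\kappa_0ih)\}E^-\ge(1+\kappa_0^2h)E^- .
$$
By Markov's inequality, with probability tending to one every left bin with $E^-<\ell^{-18}$ is empty. Such a bin is then empty in every resample, and (A3) is trivial.

For every other triple, $E^+\ge\ell^{10}$. Indeed, if $ih\le\ell^{1/4}$, then $E^+\ge J\ell^{-20}h\,e^{-O(\sqrt\ell)}$. If $ih>\ell^{1/4}$, then $E^+\ge\kappa_0\sinh(\kappa_0\ell^{1/4})\,\ell^{-18}$. Both bounds exceed $\ell^{10}$.

By Bernstein's inequality, a sum of independent Bernoulli variables with mean at most $2E^+$ differs from its mean by more than $\ell^{-3}E^+$ with probability at most $2\exp(-\ell^4/5)$. Apply this first to the original counts. Then apply it, conditionally on the data, to the resampled counts, which are binomial with the original counts as means. After a union bound over $O(J^L\ell^{17})$ counts, all samples satisfy
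$$
N^+\ge(1-2\ell^{-3})E^+,\qquad N^-\le\{(1+\kappa_0^2h)^{-1}+2\ell^{-3}\}E^+ .
$$
Since $\ell^{-3}=o(h)$, this gives (A3). ∎

The next lemma is deterministic, which is why the tuning may be arbitrary.

**Lemma B.3.** *Suppose $\mathcal E$ and (A3) hold, and let $T\in[m_1-3\eta/2,\ m_1]$. If all earlier points of a run are at least $T$, then any convex step returns a point at least $T-5h$.*

*Proof.* Choose a grid point $c\in(T-3h,T-2h]$ and put $c'=c-2h$. Write
$$
F_j=F(z_j;|r_j-c'|,|r_j-t_1|,\dots,|r_j-t_k|),
$$
$$
U^-=\sum_{r_j<c'}W_jF_j,\qquad U^+=\sum_{r_j>c'}W_jF_j .
$$
The objective is convex, and $U^--U^+$ is a subgradient at $c'$.

Suppose $r_j<c'$. Then $j$ belongs to a large group, and $y_j$ lies in a bin $I^-$ with $i\ge1$. Let $j'$ be any member of the same group with $y_{j'}$ in the mirrored bin $I^+$. Then $r_{j'}\ge c$ and $|r_j+r_{j'}-2c|\le2h$. It follows that
$$
|r_{j'}-c'|-|r_j-c'|=r_j+r_{j'}-2c+4h\ge2h,
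$$
and, for every $t\ge T\ge c+2h$,
$$
|r_j-t|-|r_{j'}-t|=\min\{r_{j'}-r_j,\ 2t-r_j-r_{j'}\}\ge2h .
$$
Thus $j'$ has the larger current residual and the smaller residual in every earlier fit. All these residuals are $O(\sqrt\ell)$, and $\delta\sqrt\ell=o(h)$. Hence (2) applies with $d=\delta$ and gives $F_{j'}\ge e^{-L\delta}F_j$.

This holds for every such pair $(j,j')$. Using (A3) in each pair of bins, and summing over bins and groups, we obtain
$$
U^+\ge(1+\kappa_0^2h/2)\,e^{-L\delta}\,U^- .
$$
The factor exceeds one because $\delta=o(h)$. So either $U^+>U^-$ or $U^+=U^-=0$.

In the first case the subgradient is negative, and no minimizer lies to the left of $c'$. In the second case $c'$ minimizes every summand. A retained variant must then have $r_j=c'$, and its summand is minimized only at $c'$. In both cases the output is at least $c'>T-5h$. ∎

**Lemma B.4.** *With probability tending to one, every nonconvex step, on the original sample or on any of $J^L$ resamples, returns a point at least $m_1-\eta$.*

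*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $N$ independent, identically distributed observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990). Apply it to the valid and to the invalid members of each large group. Apply it again, conditionally on the data, to each resample, assigning one large common value to variants outside the group. With probability tending to one,
$$
\Big|\sum_{j\in\mathcal C}W_j\mathbf 1\{y_j\in I\}-N_{\mathcal C}\int_If_{\mathcal C}\Big|\le J^{2/3} \tag{A4}
$$
for all intervals $I$, all large groups and all samples. Work on this event and on $\mathcal E$.

Let $\mathcal L(t)$ be the objective divided by $J$. For $|t|\le C_1\sqrt\ell$, every argument of $\rho$ is at most some $X$ of order $\sqrt\ell$. Write $\rho(s)=\int_0^X\mathbf 1\{s>x\}\,d\rho(x)$, and put $\Pi_{\mathcal C}(t,\tau)=\int_{t-\tau}^{t+\tau}f_{\mathcal C}$. Let $g_{1\mathcal C}$ and $g_{2\mathcal C}$ be the values of $g_1$ and $g_2$ at one member of $\mathcal C$. They are bounded above and away from zero. Then
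$$
\mathcal L(t)=\sum_{\mathcal C\text{ large}}\frac{N_{\mathcal C}}J\,g_{1\mathcal C}\int_0^X\{1-\Pi_{\mathcal C}(t,x/g_{2\mathcal C})\}\,d\rho(x)+o(1), \tag{A5}
$$
uniformly in $t,\rho,g_1,g_2$ and the sample.

To verify (A5), fix $x\le X$. Replacing $r_j$ by $y_j$ and $g_2(z_j)$ by $g_{2\mathcal C}$ moves the ends of the relevant interval by $O(\delta\sqrt\ell)$, and the densities $f_{\mathcal C}$ are uniformly bounded. Replacing $g_1(z_j)$ costs $O(\delta)$. Using (A4) costs $O(\ell^{12}J^{-1/3})$, and omitting the small groups costs $O(\ell^{-8})$. The sum of these errors, multiplied by $\rho(X)=O(\ell)$, tends to zero.

Now let $-C_1\sqrt\ell\le t\le m_1-\eta$. If $t\ge-1$, put $\Delta=m_1-t$ and $t'=m_1+\Delta$. Then
$$
\Pi_{\mathcal C}(t',\tau)-\Pi_{\mathcal C}(t,\tau)=\int_{|\Delta-\tau|}^{\Delta+\tau}\{f_{\mathcal C}(m_1+w)-f_{\mathcal C}(m_1-w)\}\,dw .
$$
By (A2), this is nonnegative for all $\tau$. It is bounded away from zero for $\tau$ in any compact subset of $(0,\infty)$, because $\eta\le\Delta\le m_1+1$.

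If $t<-1$, put $t'=0$. Both normal components of $f_{\mathcal C}$ have bounded nonnegative means. Hence $\Pi_{\mathcal C}(t,\tau)\le\Pi_{\mathcal C}(-1,\tau)<\Pi_{\mathcal C}(0,\tau)$ for $\tau>0$, and the same two conclusions hold by compactness.

The measure $d\rho$ gives mass at least $1/L$ to $[1/L,L]$. By (A5), $\mathcal L(t)-\mathcal L(t')$ is therefore bounded below by a positive constant, and $t$ is not a minimizer. ∎

**Completion of the proof.** Work on the intersection of $\mathcal E$ and the events in Lemmas B.2 and B.4. We claim that every run satisfies
$$
t_k\ge m_1-\eta-5kh\qquad(k\le\ell).
$$
This follows by induction on $k$. Lemma B.3 handles convex steps, since $5kh\le5/\ell<\eta/2$. Lemma B.4 handles nonconvex steps, and averaging preserves a lower bound. Every point of every run thus exceeds $m_1-2\eta>m$, and so does every convex combination of such points. ∎

### B.2 Proof of Corollary 3.1

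The error of the oracle estimator is
$$
\frac{\sum_{j\notin\mathcal A}v_j^{-2}\hat\beta_{Xj}(\hat\beta_{Yj}-\theta\hat\beta_{Xj})}{\sum_{j\notin\mathcal A}v_j^{-2}\hat\beta_{Xj}^2}.
$$
The numerator has mean $O(J/n)$ and variance $O(J/n)$. On $\mathcal E$ the denominator is of exact order $J$. This gives the stated order, which is $o(n^{-1/2})$. On the event in Theorem 3.1 the error of $\hat\theta$ is at least $m/\sqrt n$, so coverage requires $R\ge m/\sqrt n$. ∎

### B.3 Proof of Theorem 3.2

All probability statements in this proof are uniform over $\boldsymbol\alpha\in\mathcal P_J(\varepsilon,\mu)$. Put $\gamma=(\varepsilon'-\varepsilon)/4$.

**The starting point.** Choose $M_0$ with $(1-\varepsilon)P(|\xi_1|\le b_-M_0/2)>1/2$. By (A1) and Chebyshev's inequality, more than half of the $r_j$ lie in $[-M_0,M_0]$ with probability tending to one. The median then lies there too. Consequently $\max_j|\hat b_j-b_j|=o_p(1)$.

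Since $q_\mu$ is continuous and $q_\mu(0)=0$, there is $M_-\in(0,M_0)$ with $q_\mu(bM)<\varepsilon$ for all $b\le b_+$ and $M\le M_-$. Updates therefore occur only at levels $M\in[M_-,M_0]$, and $x=bM$ stays in a compact subset of $(0,\infty)$.

**The expected score.** Let $Y\sim N(y,\sigma^2)$ and $S^2=\sigma^2+\tau^2$. Completing the square gives, for $g$ of at most polynomial growth,
$$
E\{e^{-Y^2/(2\tau^2)}g(Y)\}=\frac\tau S\,e^{-y^2/(2S^2)}\,Eg(Y'),\qquad Y'\sim N\Big(\frac{y\tau^2}{S^2},\frac{\sigma^2\tau^2}{S^2}\Big). \tag{A6}
$$
Let $Z$ be the denominator in (4). Taking $\sigma=1$ and $g(Y)=Y$ yields
$$
E\,\psi_{b,M}(y+\xi_1/b)=H(by/S)/Z .
$$
Put $\tilde q(x)=H(x/S)/Z$. We claim that $\tilde q(x)=q_\mu(x)+O(\zeta)$ uniformly on the range of $x$. There are three cases.

1. Suppose $x\le1$ or $x\le\mu/2-\zeta$. Then $S=1+\zeta$ and $D_\mu(x)=\max\{1,\mu-x\}$, and the claim is immediate.
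2. Suppose $x>1$ and $x\ge\mu/2$. Then $S=x+\zeta$ and $Z=H(x/S)+H(1)$. So $\tilde q(x)=1/2+O(\zeta)$, while $q_\mu(x)=1/2$.
3. Suppose $x>1$ and $\mu/2-\zeta<x<\mu/2$. Then $1\le S\le x+\zeta$ and $\mu-x=x+O(\zeta)$, so $\max\{1,(\mu-x)/S\}=x/S+O(\zeta)$. Both $\tilde q(x)$ and $q_\mu(x)$ equal $1/2+O(\zeta)$.

Fix $\zeta$ so small that $\tilde q\ge q_\mu-\gamma$ on this range. Define
$$
\Psi_M(t)=\frac1J\sum_jE\,\psi_{b_j,M}(a_j+\xi_j/b_j-t).
$$
Consider $t=M$, and write $x=b_jM$. A valid variant contributes $-\tilde q(x)$. An invalid variant contributes $H\{(b_ja_j-x)/S\}/Z$. This is negative if $a_j<0$. Otherwise $b_ja_j\ge\mu$, and since $H$ is maximal at $1$ and decreases afterwards, the contribution is at most
$$
H(\max\{1,(\mu-x)/S\})/Z=1-\tilde q(x).
$$
The argument at $t=-M$ is symmetric. Therefore
$$
\max\{\Psi_M(M),\,-\Psi_M(-M)\}\le\varepsilon+\gamma-\frac1J\sum_jq_\mu(b_jM). \tag{A7}
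$$

**The step size.** With $\zeta$ fixed, $\psi_{b,M}(r)$ is bounded and Lipschitz in $b$, and $(1+|r|)|\psi'_{b,M}(r)|$ is bounded. These properties hold uniformly in $r\in\mathbb R$, $b\in[b_-,b_+]$ and $M\in[M_-,M_0]$. Choose $\kappa$ so that $\kappa|\psi'_{b,M}|\le1$ and $\kappa\gamma<M_-$. Then $t\mapsto t+\kappa\Psi_M(t)$ is nondecreasing, and the algorithm visits only levels in a fixed finite set of positive numbers.

**The iteration.** At each of these levels in $[M_-,M_0]$,
$$
\sup_{|t|\le M_0}\Big|\frac1J\sum_j\psi_{\hat b_j,M}(r_j-t)-\Psi_M(t)\Big|=o_p(1). \tag{A8}
$$
To see this, first replace $\hat b_j$ by $b_j$, at a cost of $o_p(1)$. Next remove the factor $\beta_{Xj}/\hat\beta_{Xj}=1+O(\delta)$ in (A1). By the bound on $(1+|r|)|\psi'|$, this costs $O(\delta)$, however large $a_j$ is. What remains is a centered average of independent bounded variables that are uniformly Lipschitz in $t$. Chebyshev's inequality on finite grids gives (A8).

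Suppose that $|t|\le M$ and an update is made. The condition in step 2 and (A7) give $\Psi_M(M)\le-2\gamma+o_p(1)$. By monotonicity and (A8), the new point is at most
$$
M+\kappa\Psi_M(M)+o_p(1)\le M-\kappa\gamma
$$
with probability tending to one. By symmetry it is at least $-(M-\kappa\gamma)$. Hence $|t|\le M$ holds throughout the algorithm, with probability tending to one.

At the final level, $J^{-1}\sum_jq_\mu(\hat b_jM)<\varepsilon+3\gamma$. This average converges in probability to $Q(M)$ at each of the finitely many levels. With probability tending to one, therefore, $Q(M)<\varepsilon'$ and $|t|\le M\le m^*(\varepsilon')$.

**Membership in the class.** We can write $\psi_{\hat b_j,M}(r)=r\,w(z_j;|r|)$, where $w(z;e)=g_1(z)\exp[-\{g_2(z)e\}^2]$. Because $\hat b_j$ is truncated, $\log g_1$ and $\log g_2$ are Lipschitz on $\mathbb R^3$, with constants that do not depend on $\tilde\theta$. Hence $F=e_0\,w(z;e_1)$ satisfies (2) for a fixed $L$.

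This convex step returns the mean of the ratios with weights $w_j=w(z_j;|r_j-t|)$. The update moves $t$ toward that mean by the fraction $\kappa J^{-1}\sum_jw_j$. This fraction lies in $[0,1]$, since $w_j\le\sup|\psi'|$. Each update is thus a convex step followed by an averaging step, and the number of updates is bounded. ∎

### B.4 Proof of Corollary 3.2

By Theorems 3.1 and 3.2, the infimum lies between $m^*(\varepsilon)$ and $m^*(\varepsilon')$ for every $\varepsilon'\in(\varepsilon,1/2)$. The function $m^*$ is nondecreasing, so it has at most countably many discontinuities.

For the last assertion, note that for $0<x<\mu$,
$$
\frac{d}{dx}\log\frac{H(x)}{H(\mu-x)}=\mu\Big\{\frac1{x(\mu-x)}-1\Big\}.
$$
If $\mu\le2$, this derivative is positive except possibly at one point. Since $H$ increases on $[0,1]$, the function $q_\mu$ increases strictly on $[0,1]$ and equals $1/2$ afterwards.

If $\mu>2$, the derivative is first positive and then negative on $(0,\mu/2)$, and $q_\mu=1/2$ from $\mu/2$ onward. So $q_\mu$ increases strictly until it first reaches $1/2$, and it never falls below $1/2$ again.

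In both of the stated cases, $\{m:Q(m)<1/2\}$ is therefore an initial interval on which $Q$ is continuous and strictly increasing. Its inverse $m^*$ is continuous. ∎

### B.5 Proof of Proposition 3.1

Take $M_0$ as in Section B.3 and put $\gamma=(1-2\varepsilon)/4$. We may assume $m<M_0$. Fix $S>2/b_-$ so large that $(1-\varepsilon)e^{-M_0^2/(2S^2)}\ge1/2$. For $M\in[m,M_0]$, set $\tau^2=S^2-b^{-2}$ and $\Omega=\pi S^2/(2M\tau^2)$, and replace (4) by
$$
\psi_{b,M}(r)=\frac S\tau\exp\Big(\frac{\Omega^2\tau^2}{2b^2S^2}\Big)\,e^{-r^2/(2\tau^2)}\sin(\Omega r).
$$
By (A6) with $\sigma=1/b$,
$$
E\,\psi_{b,M}(y+\xi_1/b)=e^{-y^2/(2S^2)}\sin\{\pi y/(2M)\}.
$$
At $t=M$, a valid variant contributes $-e^{-M^2/(2S^2)}$ and an invalid variant contributes at most $1$. Hence $\Psi_M(M)\le-1/2+\varepsilon=-2\gamma$. Likewise $\Psi_M(-M)\ge2\gamma$.

These scores have the boundedness and Lipschitz properties used for (A8). Choose $\kappa$ with $\kappa|\psi'_{b,M}|\le1$ and $\kappa\gamma<m$, and apply the updates as long as $M>m$. The iteration argument of Section B.3 shows that $|t|\le M$ throughout, with probability tending to one uniformly in $\boldsymbol\alpha$. At termination $M\le m$. ∎
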